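# How Many Particles Must an Online Sequential Monte Carlo Method Store?

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory often limits Sequential Monte Carlo (SMC) before time does. Implicit Particle SMC (IPSMC) responds by proposing many particles and storing few. We determine how few are enough for drawing a latent path of length $T$ from its posterior, with error measured in total variation and averaged over data generated by the model. The comparison is with all *online* algorithms, those that fix a list of candidate path prefixes before each new observation arrives.

For every model with likelihood densities, IPSMC with enough proposals comes within any fixed tolerance of every online algorithm while storing $O(T\log T)$ times as many particles. The factor does not depend on the model or its dimension, and the competitor may be tailored to the model and have unlimited computing power. The threshold for the logarithm of the number of stored particles is the information that future observations carry about the current path, given past observations.

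For models with many independent coordinates and a fixed horizon, we obtain exact exponents for the numbers of stored and of proposed particles. When each coordinate is a finite model with positive probabilities, we also find the least log-likelihood loss of a properly weighted online algorithm at every positive memory exponent.

## 1. Introduction

SMC approximates a posterior distribution by a population of particles that is updated as observations arrive. The population has to be held in memory, and when particles are large it is memory that runs out first.

Jun & Bouchard-Côté (2014) observed that most particles need never be stored. Their IPSMC algorithm streams through $N$ proposals per generation and rebuilds from random seeds only the $K$ that survive resampling. They proved consistency as $K\to\infty$, and closed by asking about the regime in which $N$ grows while $K$ stays within memory. Behind this lies a more basic question. When time is free, how many particles must be stored, and could a cleverer algorithm store far fewer?

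We answer this for online sampling of the posterior path, with data generated by the model. The answer is governed by

$$
i_t=\log\frac{p(Y_{t+1:T}\mid X_{1:t},Y_{1:t})}{p(Y_{t+1:T}\mid Y_{1:t})},
$$

where $X$ is the latent path and $Y$ the data. With $K$ stored particles, the least error of any online algorithm is the probability that some $i_t$ exceeds $\log K$, up to $\delta$ in the error and $O(\log(eT/\delta))$ in $\log K$. IPSMC attains this. No mixing, moment or boundedness assumption is made, and the model need not be Markov, so Rao-Blackwellized filters are included.

At a high level, the proof shows that one quantity controls both directions. It is the factor by which future data raise the posterior probability of a path prefix. IPSMC loses a path only if this factor is comparable to its memory budget at some generation. On the other hand, an algorithm that has not seen the future is unlikely to hold any prefix whose factor greatly exceeds the length of its list. The paths that IPSMC loses are therefore lost by every online algorithm with somewhat less memory.

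We then treat three further questions in models with many independent coordinates: what can be achieved below the memory threshold, how many implicit particles are needed, and how that number can be chosen adaptively.

For a single importance sampling step, Chatterjee & Diaconis (2018) showed that the sample size is determined by the log density ratio under the target. The literature on weight collapse likewise studies a single assimilation step (Bengtsson et al., 2008; Snyder et al., 2015; Agapiou et al., 2017). Section 4.1 shows that the one-step exponent can be an arbitrarily small fraction of the true one.

For many steps, sufficient conditions are given by Cérou et al. (2011), Andrieu et al. (2018), Huggins & Roy (2019) and Golowich et al. (2026). The last paper also constructs models on which every myopic particle method needs order $\log T/\log\log T$ particles. We are not aware of an earlier multi-step result in which an upper bound meets a lower bound against all online algorithms on every individual model.

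Our tools have known sources. The upper bounds use a path-by-path form of the conditional SMC argument of Andrieu et al. (2010; 2018) and Huggins & Roy (2019). The lower bounds adapt the information spectrum method (Han & Verdú, 1993) and the converse of rate-distortion theory (Cover & Thomas, 2006).

## 2. Background

This section fixes the model, the algorithms and the error criterion. All proofs are in the Supplement. Logarithms are natural.

**Model.** Let $P$ be the law of $(X_1,Y_1,\dots,X_T,Y_T)$ on standard Borel spaces. Given the past, $X_t$ has law $\nu_t(\cdot\mid x_{1:t-1})$, which may also depend on $y_{1:t-1}$. Our only standing assumption is that $Y_t$ has a conditional density with respect to a fixed $\sigma$-finite measure. Suppressing the data from the notation, put

$$
w_t(x_{1:t})=p(Y_t\mid x_{1:t},Y_{1:t-1}),\qquad
v_t(x_{1:t-1})=\int w_t(x_{1:t})\,\nu_t(\mathrm dx_t\mid x_{1:t-1}).
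$$

Write $Z_t=p(Y_{1:t})$ and $Z=Z_T$. Let $\pi$ be the posterior of $X=X_{1:T}$ given $Y=Y_{1:T}$.

**IPSMC.** Let $K=(K_t)$ and $N=(N_t)$ be positive integers. Starting from the empty path, generation $t$ of $\mathrm{IP}(K,N)$ has two tasks.

- *Expansion:* independently $N_t$ times, choose a stored particle uniformly and extend it using $\nu_t$.
- *Contraction:* store $K_t$ independent draws from these proposals, with probabilities proportional to $w_t$.

The output is a uniformly chosen final particle. The estimate $\hat Z$ is the product over generations of the average weights. The two-pass implementation of Jun & Bouchard-Côté holds $K_{t-1}+K_t+O(1)$ particles at a time, whatever the value of $N_t$.

In $\mathrm{IP}(K,\infty)$, each new stored particle chooses its parent with probability proportional to $v_t$ and is extended using $w_t\nu_t/v_t$. The estimate $\hat Z$ is the product of the averages of $v_t$ over stored particles. This is the fully adapted filter of Pitt & Shephard (1999). In all versions, if every weight vanishes the algorithm reports failure and sets $\hat Z=0$.

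**Online algorithms.** An online algorithm has internal randomness $U$, independent of $(X,Y)$. For each $t$ it forms a finite set $L_t$ of paths of length $t$, as a measurable function of $(U,Y_{1:t})$. After seeing all the data it either reports failure or outputs a path $\hat X$ with $\hat X_{1:t}\in L_t$ for all $t$. It has *memory budget* $K$ if $\mathbb E|L_t|\le K_t$ for all $t$. Its error is

$$
\mathrm{err}=\big\|\mathrm{Law}(\hat X,Y)-P\big\|_{\mathrm{TV}}
=\mathbb E\,\big\|\mathrm{Law}(\hat X\mid Y)-\pi\big\|_{\mathrm{TV}}\in[0,1].
$$

Only distinct particles are counted. The algorithm may know the model, keep all the data, and use any proposals, resampling scheme or adaptive population size.

It is *properly weighted* if it also returns $\hat Z\ge0$, equal to zero on failure, with $\mathbb E[\hat Z f(\hat X)\mid Y]=Z\int f\,\mathrm d\pi$ for all $f\ge0$. This is the usual unbiasedness property of particle filters.

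**Information.** For $t\le u\le T$ and any path $x$ of length $t$, let

$$
h_{t,u}(x)=\frac{p(Y_{t+1:u}\mid x,Y_{1:t})}{p(Y_{t+1:u}\mid Y_{1:t})},\qquad
h_t^*(x)=\max_{t\le u\le T}h_{t,u}(x),
$$

with $h_{t,t}=1$. Without an argument, $h_t^*$ means $h_t^*(X_{1:t})$. We use three information densities.

| Density | Mean |
|---|---|
| $i_t=\log h_{t,T}(X_{1:t})$ | $I_t=I(X_{1:t};Y_{t+1:T}\mid Y_{1:t})$ |
| $b_t=\log\big(w_t(X_{1:t})/p(Y_t\mid Y_{1:t-1})\big)$ | $B_t=I(X_{1:t};Y_t\mid Y_{1:t-1})$ |
| $j_t=\log\big(w_t(X_{1:t})/v_t(X_{1:t-1})\big)$ | $J_t=I(X_t;Y_t\mid X_{1:t-1},Y_{1:t-1})$ |

A *product model* consists of $d$ independent copies of a base model for which these means are finite. In that setting $I_t,B_t,J_t$ refer to the base model, $T$ is fixed, and $d\to\infty$.

## 3. Optimality of Implicit Particle SMC

We first determine the number of stored particles (Section 3.1) and the accuracy available with fewer (Section 3.2). We then turn to the number of implicit particles (Section 3.3) and its adaptive choice (Section 3.4).

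### 3.1. Number of stored particles

Define

$$
\varepsilon(K,N)=\mathbb E\min\Big\{1,\ \sum_{t=1}^T h_t^*\Big(\frac1{K_t}+\frac{e^{b_t}}{N_t}\Big)\Big\},
\qquad \varepsilon(K)=\varepsilon(K,\infty).
$$

**Proposition 1.** *For finite $N$ and for $N=\infty$, the algorithm $\mathrm{IP}(K,N)$ is properly weighted and satisfies*

$$
\mathrm{err}\le\varepsilon(K,N),\qquad
\mathbb E\Big(\sqrt{\hat Z/Z}-1\Big)^2\le2\,\varepsilon(K,N).
$$

*The standard bootstrap filter with $N_t$ particles satisfies the same bounds with the terms $1/K_t$ deleted.*

By dominated convergence, $\varepsilon(K,N)\to\varepsilon(K)$ as $\min_tN_t\to\infty$. A bound on $\varepsilon(K)$ is therefore attained, within any tolerance, by an algorithm that only simulates $\nu_t$ and evaluates $w_t$.

Our main result compares $\varepsilon(K)$ with the error of an arbitrary competitor. Let

$$
\Phi_K(\gamma)=\mathbb P\big(i_t>\log K_t+\gamma\ \text{ for some }t\big).
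$$

**Theorem 2.** *Consider any model as in Section 2, and any online algorithm $A$ with memory budget $K$.*

*(a) For every integer $\lambda\ge1$,*

$$
\varepsilon(\lambda K)\le\mathrm{err}(A)+\frac{T(1+\log\lambda)}{\lambda}.
$$

*(b) For every $\gamma\ge0$,*

$$
\mathrm{err}(A)\ge\Phi_K(\gamma)-Te^{-\gamma},
\qquad
\varepsilon(K)\le\Phi_K(-\gamma)+T(1+\gamma)e^{-\gamma}.
$$

*(c) If $A$ is properly weighted, then $\mathbb E(1-\hat Z/Z)_+\ge\mathrm{err}(A)$.*

By (a), a memory factor $\lambda=O((T/\delta)\log(eT/\delta))$ brings IPSMC within $\delta$ of $A$. Section 4.4 shows that the dependence on $T$ is sharp up to logarithms. Part (b) locates the threshold. Part (c) extends the lower bound to likelihood estimation by any properly weighted online algorithm.

**Corollary 3.** *Consider a product model and fix $\eta>0$. If $K_t\ge e^{d(I_t+\eta)}$ for all $t$, then $\varepsilon(K)\to0$. If $K_t\le e^{d(I_t-\eta)}$ for some $t$, then every online algorithm with budget $K$ has error tending to $1$, and every properly weighted one has $\hat Z/Z\to0$ in probability.*

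### 3.2. Accuracy below the threshold

Below the threshold, total variation saturates. A more informative criterion is the loss $\mathbb E\log(Z/\hat Z)$ of a properly weighted algorithm, which is the gap minimized in variational SMC (Maddison et al., 2017; Naesseth et al., 2018).

Since Theorem 2 holds for every joint law, IPSMC can be run on a surrogate law that needs less memory, and its output reweighted. We show that this strategy is asymptotically optimal. For a law $Q$ of $(X,Y)$, let $I_t(Q)$ denote $I_t$ computed under $Q$. For a base model $P$ and rates $R=(R_t)$, define

$$
\Delta(R)=\min\big\{\mathrm{KL}(Q\,\|\,P):\ Q_Y=P_Y,\ \ I_t(Q)\le R_t\text{ for all }t\big\}.
$$

**Theorem 4.** *Consider a product model whose base model has finite spaces and $P(x,y)>0$ for all $(x,y)$. Let $R_t>0$ and $K_t=\lfloor e^{dR_t}\rfloor$. Every properly weighted online algorithm with budget $K$ satisfies*

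$$
\mathbb E\log(Z/\hat Z)\ge d\,\Delta(R).
$$

*For every $\eta>0$, running $\mathrm{IP}(K,\infty)$ on a suitable surrogate and reweighting its output gives a properly weighted algorithm with loss at most $d(\Delta(R)+\eta)$ for all large $d$.*

The minimization is a finite-dimensional convex program. Its value is zero exactly when $R_t\ge I_t$ for all $t$. At $R=0$ the constraint says that states are chosen without using future data, the situation behind the conditioning gap of Bayer et al. (2021).

### 3.3. Number of implicit particles

Call an online algorithm *simulation-based* if $\hat X_{1:t}$ must be the result of a call made before $Y_{t+1}$ is seen. A call in generation $t$ takes a path of length $t-1$ chosen by the algorithm and extends it by a fresh draw from $\nu_t$.

Call the algorithm *blind* if the sequence of calls does not depend on $Y_t$, although the point at which it stops may. The bootstrap filter is blind, and so is IPSMC under any stopping rule.

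**Proposition 5.** *Suppose a simulation-based algorithm makes a possibly random number $C_t$ of calls in generation $t$. For every integer $n\ge1$ and every $\gamma\ge0$,*

$$
\mathrm{err}\ge\mathbb P(i_t+j_t>\log n+\gamma)-e^{-\gamma}-\mathbb P(C_t>n).
$$

*For a blind algorithm the same holds with $b_t$ in place of $j_t$.*

Since $B_t-J_t=I(X_{1:t-1};Y_t\mid Y_{1:t-1})\ge0$, there is room to gain by looking at $Y_t$ before choosing parents. We add a pilot pass, a device familiar from lookahead and nested SMC (Lin et al., 2013; Naesseth et al., 2015).

In *piloted IPSMC*, each of the $K_{t-1}$ stored particles first generates $M_t$ proposals and records only their average weight $V_t$. Expansion then chooses parents with probabilities proportional to $V_t$, and contraction uses the weights $w_t/V_t$. We start with $K_0=K_1$ copies of the empty path. Generation $t$ makes $K_{t-1}M_t+N_t$ calls and needs one extra scalar per stored particle.

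**Proposition 6.** *Piloted IPSMC has error at most*

$$
4\,\mathbb E\min\Big\{1,\sum_t h_t^*\Big(\frac1{K_t}+\frac{e^{j_t}}{N_t}\Big)\Big\}
+4\sum_t\mathbb E\min\Big\{1,\frac{e^{j_t}}{M_t}\Big\}.
$$

**Corollary 7.** *Consider a product model, fix $\eta>0$, and let $K_t=\lceil e^{d(I_t+\eta)}\rceil$.*

*(a) With $N_t=\lceil e^{d(I_t+B_t+\eta)}\rceil$, the errors of IPSMC and of the bootstrap filter tend to $0$. Every blind algorithm making at most $e^{d(I_t+B_t-\eta)}$ calls in some generation $t$ has error tending to $1$.*

*(b) With $N_t=\lceil e^{d(I_t+J_t+\eta)}\rceil$ and $M_t=\lceil e^{d(J_t+\eta)}\rceil$, the error of piloted IPSMC tends to $0$. Every simulation-based algorithm making at most $e^{d(I_t+J_t-\eta)}$ calls in some generation $t$ has error tending to $1$.*

The bootstrap filter stores all its proposals. Making them implicit therefore lowers the memory exponent of generation $t$ by exactly $B_t$, the information in one observation.

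Suppose also that $J_1\ge\dots\ge J_T$, as in a time-homogeneous linear Gaussian model started from a known state. Then piloted IPSMC makes $O(e^{d(\max_t(I_t+J_t)+2\eta)})$ calls in total. It attains the optimal exponents of memory and of total simulation cost simultaneously.

### 3.4. Adaptive number of implicit particles

Jun & Bouchard-Côté choose $N_t$ from the expected number of distinct survivors, a function of the normalized weights. Rules that see only normalized weights can be misled, even on data generated by the model.

For example, take $T=1$, $X_1$ uniform on $D$ points, and $w_1(x)=\frac1{2D}+\frac12\mathbf 1\{x=Y_1\}$. Any rule that stops after a fixed number of equal weights has error at least $\frac12-o(1)$ as $D\to\infty$, because it almost never finds the point $Y_1$.

The remedy is to use the absolute scale of the likelihood. Fix levels $\ell_t>0$. The *threshold rule* streams proposals as in IPSMC, stores each with probability $\min(1,w_t/\ell_t)$, and stops when $K_t$ are stored. A run that never stops counts as a failure. Rejection and stopping rules of this form are known (Künsch, 2005; LeGland & Oudjane, 2006). Here $\ell_t$ need not bound the weights. It only has to exceed the likelihood of the true path with high probability.

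**Proposition 8.** *Let $\varepsilon'=\varepsilon(K)+\mathbb P(w_t(X_{1:t})>\ell_t\text{ for some }t)$. The threshold rule has error at most $\varepsilon'$. With probability at least $1-8\varepsilon'-\sum_t1/K_t$, its numbers of proposals satisfy*

$$
N_t\le18\,K_t\,e^{b_t}\,\frac{\ell_t}{w_t(X_{1:t})}\qquad\text{for all }t.
$$

Consider a product model whose base log-likelihood $\log w_t(X_{1:t})$ has finite mean $c_t$. Take $\ell_t=e^{d(c_t+\eta)}$ and $K_t$ as in Corollary 7. By the law of large numbers, $\varepsilon'\to0$ and $N_t\le K_te^{d(B_t+2\eta)}$ with probability tending to one. The rule thus finds the optimal exponent for blind algorithms without being told $B_t$.

## 4. Examples

### 4.1. Independent random walks

Let each coordinate follow $X_t=X_{t-1}+\mathcal N(0,q)$ from $X_0=0$, with observations $Y_t=X_t+\mathcal N(0,r)$. Let $1-a\in(0,1)$ be the limiting Kalman gain, so that $q/r=(1-a)^2/a$.

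Far from both ends of the time interval, the predictive, filtering and smoothing variances converge to values in the ratio $1:a:a/(1+a)$. In this limit,

$$
e^{2I_t}=1+a,\qquad e^{2B_t}=\frac1a,\qquad e^{2J_t}=\frac{1-a+a^2}{a}.
$$

The limiting thresholds per generation have the form $c^{d/2}$.

| Quantity | $c$ |
|---|---|
| Stored particles, optimal and attained by IPSMC | $1+a$ |
| Proposals of IPSMC, and stored particles of the bootstrap filter | $(1+a)/a$ |
| Proposals, optimal and attained with pilots | $(1+a)(1-a+a^2)/a$ |
| One fully adapted step from the exact filter (exponent $B_t-J_t$) | $1/(1-a+a^2)$ |

For precise observations ($a\to0$), the memory exponent of IPSMC vanishes while that of the bootstrap filter diverges. For weak observations ($a\to1$), the one-step exponent vanishes, yet the storage threshold for every online algorithm approaches $2^{d/2}$.

### 4.2. Linear Gaussian models

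Independence across coordinates is not needed for a sharp threshold.

**Proposition 9.** *Let $(X,Y)$ be a jointly Gaussian model as in Section 2. Put $I=\max_tI_t$ and $\zeta=\log(4T/\delta)$ for $\delta\in(0,1)$, and take $K_t\equiv K$.*

*(a) If $\log K\ge I+2\sqrt{I\zeta}+3\zeta$, then $\varepsilon(K)\le\delta$.*

*(b) If $\log K\le I-2\sqrt{I\zeta}-2\zeta$, every online algorithm with budget $K$ has error at least $1-\delta$.*

For a linear Gaussian state space model with nonsingular filtering covariance $\Sigma_{t|t}$ and smoothing covariance $\Sigma_{t|T}$,

$$
I_t=\frac12\log\frac{\det\Sigma_{t|t}}{\det\Sigma_{t|T}}.
$$

The threshold can thus be computed by the Kalman smoother before any data are collected.

### 4.3. Nonlinear state space models

Let the dynamics be arbitrary and let $Y_t=f_t(X_t)+\mathcal N(0,\Sigma)$ in $\mathbb R^m$, with $\Sigma$ nonsingular. Then $\log w_t(X_{1:t})=c-\chi_m^2/2$, where $c=-\frac12\log\det(2\pi\Sigma)$.

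Each of the events $\chi_m^2\le m-2\sqrt{m\zeta}$ and $\chi_m^2\ge m+2\sqrt{m\zeta}+2\zeta$ has probability at most $e^{-\zeta}$ (Laurent & Massart, 2000). Take $\zeta=\log(T/\delta)$ and $\log\ell_t=c-m/2+\sqrt{m\zeta}$. Then $\varepsilon'\le\varepsilon(K)+\delta$. Outside a further event of probability $\delta$, the bound of Proposition 8 becomes

$$
\log N_t\le\log(18K_t)+b_t+2\sqrt{m\zeta}+\zeta.
$$

This choice of $\ell_t$ uses nothing about the dynamics or $f_t$.

### 4.4. Dependence on the horizon

Let $X_1$ be a fair bit and $X_t=X_1$. Let $Y_t$ be constant for $t<T$, and let $Y_T=X_1$. Storing both possible paths gives error zero.

In $\mathrm{IP}(K,\infty)$ with constant $K$, two given particles of generation $T-1$ have different first-generation ancestors with probability $(1-1/K)^{T-2}$. If $K\le T/(2\log T)$, a union bound shows that all particles share one ancestor with probability tending to one as $T\to\infty$. That ancestor has the wrong bit with probability $\frac12$. Hence the memory factor in Theorem 2(a) must be at least of order $T/\log T$.

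## 5. Discussion and extensions

Implicit particles remove the memory cost of the current observation. The remaining cost comes from observations not yet seen. No online path sampler can reduce that cost by more than a factor depending only on the horizon and the tolerance.

Two extensions require no new argument. First, in a state space model $h_{t,u}$ depends only on the last state. Theorem 2 then also covers competitors that store lists of states and link them afterwards, as in backward simulation.

Second, an algorithm may wait $c$ observations before fixing $L_t$, for example to revise recent states by MCMC. It is then online for the relabelled data $Y_1'=Y_{1:1+c}$, $Y_t'=Y_{t+c}$, with observations after time $T$ taken to be constant. Theorem 2 applies to the relabelled model, in which $I_t$ becomes $I(X_{1:t};Y_{t+c+1:T}\mid Y_{1:t+c})$.

The lower bounds have three limitations.

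- They average over data generated by the model. Some averaging is unavoidable, since an algorithm designed for one known data sequence needs a single particle.
- They concern path sampling and properly weighted likelihood estimation. They do not constrain methods that only approximate the current state, such as ensemble Kalman filters.
- They do not constrain algorithms that return to arbitrarily early generations after seeing later data.

It would be interesting to find an analogue of Theorem 2 for artificial sequences of targets, such as those used in tempering and phylogenetics. The martingale behind our lower bound has no evident counterpart there.

## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A. M. Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 32(3), 2017.

Andrieu, C., Doucet, A., and Holenstein, R. Particle Markov chain Monte Carlo methods. *J. R. Statist. Soc. B*, 72(3), 2010.

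Andrieu, C., Lee, A., and Vihola, M. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 24(2), 2018.

Bayer, J., Soelch, M., Mirchev, A., Kayalibay, B., and van der Smagt, P. Mind the gap when conditioning amortised inference in sequential latent-variable models. In *ICLR*, 2021.

Bengtsson, T., Bickel, P., and Li, B. Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. *IMS Collections*, 2, 2008.

Cérou, F., Del Moral, P., and Guyader, A. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.*, 47(3), 2011.

Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Ann. Appl. Probab.*, 28(2), 2018.

Cover, T. M. and Thomas, J. A. *Elements of Information Theory*. Wiley, second edition, 2006.

Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J., and Krishnamurthy, A. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

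Han, T. S. and Verdú, S. Approximation theory of output statistics. *IEEE Trans. Inform. Theory*, 39(3), 1993.

Huggins, J. H. and Roy, D. M. Sequential Monte Carlo as approximate sampling: bounds, adaptive resampling via ∞-ESS, and an application to particle Gibbs. *Bernoulli*, 25(1), 2019.

Jun, S.-H. and Bouchard-Côté, A. Memory (and time) efficient sequential Monte Carlo. In *ICML*, 2014.

Künsch, H. R. Recursive Monte Carlo filters: algorithms and theoretical analysis. *Ann. Statist.*, 33(5), 2005.

Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28(5), 2000.

LeGland, F. and Oudjane, N. A sequential particle algorithm that keeps the particle system alive. *Lecture Notes in Control and Information Sciences*, 337, 2006.

Lin, M., Chen, R., and Liu, J. S. Lookahead strategies for sequential Monte Carlo. *Statistical Science*, 28(1), 2013.

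Maddison, C. J., Lawson, D., Tucker, G., Heess, N., Norouzi, M., Mnih, A., Doucet, A., and Teh, Y. W. Filtering variational objectives. In *NIPS*, 2017.

Naesseth, C. A., Lindsten, F., and Schön, T. B. Nested sequential Monte Carlo methods. In *ICML*, 2015.

Naesseth, C. A., Linderman, S. W., Ranganath, R., and Blei, D. M. Variational sequential Monte Carlo. In *AISTATS*, 2018.

Pitt, M. K. and Shephard, N. Filtering via simulation: auxiliary particle filters. *J. Amer. Statist. Assoc.*, 94(446), 1999.

Snyder, C., Bengtsson, T., and Morzfeld, M. Performance bounds for particle filters using the optimal proposal. *Monthly Weather Review*, 143(11), 2015.

---

# Supplement

## S1. A bound for general particle systems

Fix the data. Consider stages $s=1,\dots,S$ with sizes $n_s$, kernels $\mu_s$ that extend a path by one coordinate, and potentials $G_s\ge0$ on paths of length $s$. Let $G_0\ge0$ be a constant.

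The particles $\xi_s^1,\dots,\xi_s^{n_s}$ are conditionally independent given the past. Each chooses a parent with probability proportional to $G_{s-1}$ and extends it by $\mu_s$. At stage 1 the parent is the empty path. The output $\hat X$ is a final particle chosen with probability proportional to $G_S$. Put

$$
\hat Z_u=G_0\prod_{s\le u}\frac1{n_s}\sum_kG_s(\xi_s^k),\qquad
\Gamma_u(\mathrm dx_{1:u})=G_0\prod_{s\le u}\mu_s(\mathrm dx_s\mid x_{1:s-1})\,G_s(x_{1:s}).
$$

For $s\le u$, let $\beta_{s,u}(x_{1:s})$ be the expectation of $G_s\cdots G_u$ when $x_{1:s}$ is extended by $\mu_{s+1},\dots,\mu_u$. Choose positive numbers $z_0,\dots,z_S$ with $z_u$ at least the total mass of $\Gamma_u$, and define

$$
H_s(x)=\max_{u\ge s}\frac{z_{s-1}\,\beta_{s,u}(x_{1:s})}{z_u},\qquad
D(x)=\prod_{s=1}^S\Big(1+\frac{H_s(x)}{n_s}\Big).
$$

**Lemma S1.** *For all $f\ge0$, we have $\mathbb E[\hat Z_Sf(\hat X)]=\int f\,\mathrm d\Gamma_S$. Moreover,*

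$$
\mathrm{Law}(\hat X)\ge\frac{\Gamma_S}{z_SD}\quad\text{as measures},\qquad
\mathbb E\sqrt{\hat Z_S/z_S}\ge\int\frac{\mathrm d\Gamma_S}{z_SD}.
$$

*Proof.* Let $\mathbb E_x$ refer to the conditional system, in which the first particle of each stage $s$ is fixed at $x_{1:s}$ and all others are drawn as usual.

In the original system, fix the indices of the ancestors of the output, and let $x$ be their path. The factors of the joint law belonging to this line are

$$
\prod_s\mu_s(\mathrm dx_s\mid x_{1:s-1})\,\frac{G_s(x_{1:s})}{\sum_kG_s(\xi_s^k)}.
$$

Multiplying by $\hat Z_S$ turns them into $\Gamma_S(\mathrm dx)/\prod_sn_s$. The remaining factors form the law of the conditional system, up to relabelling. Summing over the $\prod_sn_s$ choices of indices gives, for $F\ge0$,

$$
\mathbb E\big[\hat Z_SF(\hat X,\hat Z_S);\ \hat Z_S>0\big]=\int\Gamma_S(\mathrm dx)\,\mathbb E_xF(x,\hat Z_S).\tag{1}
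$$

This proves the first claim.

Next fix $u$. Let $A_s=\hat Z_{s-1}n_s^{-1}\sum_k\beta_{s,u}(\xi_s^k)$ for $1\le s\le u$, and let $A_0$ be the mass of $\Gamma_u$. Then $A_u=\hat Z_u$. For a particle $\xi_s^k$ that is not fixed, the conditional mean of $\hat Z_{s-1}\beta_{s,u}(\xi_s^k)$ given the earlier stages is $A_{s-1}$. Hence

$$
\mathbb E_xA_s\le\mathbb E_xA_{s-1}+\frac{\beta_{s,u}(x_{1:s})}{n_s}\,\mathbb E_x\hat Z_{s-1}.
$$

Put $e_u=\mathbb E_x\hat Z_u/z_u$. Summing over $s$ and dividing by $z_u$ gives

$$
e_u\le1+\sum_{s\le u}e_{s-1}\frac{H_s(x)}{n_s},\qquad e_0\le1.
$$

By induction, $e_u\le\prod_{s\le u}(1+H_s(x)/n_s)$, so $e_S\le D(x)$.

For $\theta\in\{\frac12,1\}$, Jensen's inequality now gives $\mathbb E_x(\hat Z_S/z_S)^{-\theta}\ge D(x)^{-\theta}\ge1/D(x)$. Apply (1) with $F(x,z)=f(x)/z$ for the second claim, and with $F(x,z)=(zz_S)^{-1/2}$ for the third. ∎

We use the lemma together with two elementary facts. If two probability measures both dominate a measure of mass $1-\epsilon$, their total variation distance is at most $\epsilon$. Also, for $a_s\ge0$,

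$$
1-\prod_s(1+a_s)^{-1}\le\min\Big\{1,\sum_sa_s\Big\}.\tag{2}
$$

**Proof of Proposition 1.** We write each algorithm in the form above.

*Finite $N$.* Take $G_0=z_0=1$ and give generation $t$ two stages, both with $z=Z_t$. The first has size $N_t$, kernel $\nu_t$ and potential $w_t$, so its value of $H$ is $e^{b_t}h_t^*$. The second has size $K_t$, appends a dummy coordinate and has potential 1, so its value of $H$ is $h_t^*$.

*Bootstrap filter.* Omit the second stage of each generation.

*$N=\infty$.* Use one stage per generation, of size $K_t$ and with kernel $w_t\nu_t/v_t$, defined arbitrarily where $v_t=0$. For $0\le t<T$ set $G_t=v_{t+1}$ and $z_t=Z_{t+1}$. Set $G_T=1$ and $z_T=Z$. Then $z_{t-1}\beta_{t,u}/z_u=h_{t,\min(u+1,T)}$, so $H_t\le h_t^*$.

In each case $\Gamma_S=Z\pi$ and $z_S=Z$, which gives proper weighting. Both $\mathrm{Law}(\hat X\mid Y)$ and $\pi$ dominate $\pi/D$. Averaging over $Y$ and using (2) gives $\mathrm{err}\le\varepsilon(K,N)$ and $\mathbb E\sqrt{\hat Z/Z}\ge1-\varepsilon(K,N)$. Since $\mathbb E[\hat Z/Z]=1$, expanding the square gives the remaining bound. ∎

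## S2. Number of stored particles

**Lemma S2.** *Let $a,k>0$.*

*(i) Every online algorithm with budget $K$ satisfies $\mathbb P(h_t^*(\hat X_{1:t})>a)\le K_t/a$, where the event is taken not to occur on failure.*

*(ii) The true path satisfies $\mathbb P(h_t^*>a,\ i_t\le\log k)\le k/a$.*

*Proof.* Fix $Y_{1:t}$ and a path $x$. Under the conditional law of $Y_{t+1:T}$ given $Y_{1:t}$, the likelihood ratios $h_{t,u}(x)$, $u=t,\dots,T$, form a nonnegative supermartingale starting at 1. The maximal inequality gives

$$
\mathbb P\big(h_t^*(x)>a\mid Y_{1:t}\big)\le1/a.\tag{3}
$$

For (i), condition on $(U,Y_{1:t})$. This fixes $L_t$ and leaves the conditional law of the future data unchanged. Sum (3) over $x\in L_t$ and take expectations.

For (ii), let $P'$ be the law under which $X_{1:t}$ and $Y_{t+1:T}$ are conditionally independent given $Y_{1:t}$, with the same laws of $(X_{1:t},Y_{1:t})$ and of $Y$ as under $P$. The true law of $(X_{1:t},Y)$ has density $e^{i_t}$ with respect to $P'$. The probability in question is therefore at most $kP'(h_t^*>a)$, which is at most $k/a$ by (3). ∎

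**Proof of Theorem 2.** Suppose an event $E$ and a variable $W\ge0$ satisfy $\mathbb P(E,\ W>a)\le1/a$ for all $a>0$. Then for real $\lambda\ge1$,

$$
\mathbb E\big[\mathbf 1_E\min(1,W/\lambda)\big]\le\frac1\lambda\int_0^\lambda\min(1,1/a)\,\mathrm da=\frac{1+\log\lambda}{\lambda}.\tag{4}
$$

(a) Couple a copy of $(X,Y)$ with a copy of the pair $(\hat X,Y)$ produced by $A$, so that the two pairs agree on an event $E$ of probability $1-\mathrm{err}(A)$. By Lemma S2(i), the variable $W=h_t^*/K_t$ satisfies the hypothesis of (4). Therefore

$$
\varepsilon(\lambda K)\le\mathbb P(E^c)+\sum_t\mathbb E\Big[\mathbf 1_E\min\Big(1,\frac{h_t^*}{\lambda K_t}\Big)\Big]
\le\mathrm{err}(A)+\frac{T(1+\log\lambda)}{\lambda}.
$$

(b) Consider the set of pairs $(x,y)$ with $h_{t,T}(x_{1:t})>K_te^\gamma$ for some $t$. Its probability under $P$ is $\Phi_K(\gamma)$. Under the law of $(\hat X,Y)$ its probability is at most $Te^{-\gamma}$, by Lemma S2(i). This proves the lower bound.

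For the upper bound, let $E=\{i_t\le\log K_t-\gamma\text{ for all }t\}$, so that $\mathbb P(E^c)=\Phi_K(-\gamma)$. By Lemma S2(ii), the variable $W=e^\gamma h_t^*/K_t$ satisfies the hypothesis of (4). Repeat the argument for (a) with $\lambda=e^\gamma$.

(c) Define a measure by $m(C)=\mathbb E[\min(1,\hat Z/Z);\ (\hat X,Y)\in C]$. It is dominated by the law of $(\hat X,Y)$. By proper weighting it is also dominated by $P$. Its mass is $1-\mathbb E(1-\hat Z/Z)_+$. ∎

**Proof of Corollary 3.** In a product model $i_t$ is a sum of $d$ independent identically distributed terms, so $i_t/d\to I_t$ in probability. Apply Theorem 2(b) with $\gamma=d\eta/2$. When the error tends to 1, part (c) gives $\mathbb E\min(1,\hat Z/Z)\to0$. ∎

## S3. Accuracy below the threshold

**Proof of Theorem 4.** Write $\mathsf H$ for Shannon entropy. On laws with $Q_Y=P_Y$, the function

$$
I_t(Q)=\mathsf H(Y_{t+1:T}\mid Y_{1:t})-\mathsf H_Q(Y_{t+1:T}\mid X_{1:t},Y_{1:t})
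$$

is continuous and convex, because the first term is fixed and conditional entropy is concave in the joint law. Let $Q_0$ make $X$ uniform and independent of $Y\sim P_Y$. Then $I_t(Q_0)=0$, so the minimum defining $\Delta(R)$ is over a nonempty compact convex set.

*Lower bound.* We may assume that the algorithm never fails, since otherwise its loss is infinite. Let $\mathbf Q$ be the law of $(\hat X,Y)$, and let $Q^k$ be the law of its $k$th coordinate. Proper weighting gives

$$
\mathbb E[\hat Z/Z\mid\hat X,Y]=\frac{P^{\otimes d}(\hat X,Y)}{\mathbf Q(\hat X,Y)}.
$$

By Jensen's inequality and subadditivity of entropy,

$$
\mathbb E\log(Z/\hat Z)\ge\mathrm{KL}(\mathbf Q\,\|\,P^{\otimes d})\ge\sum_k\mathrm{KL}(Q^k\,\|\,P).\tag{5}
$$

The list $L_t$ is independent of $Y_{t+1:T}$ given $Y_{1:t}$. Hence

$$
I_t(\mathbf Q)\le I(\hat X_{1:t};Y_{t+1:T}\mid Y_{1:t},L_t)\le\mathsf H(\hat X_{1:t}\mid L_t)\le\mathbb E\log|L_t|\le dR_t.
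$$

The coordinates of $Y$ are independent, so $\mathsf H(Y_{t+1:T}\mid Y_{1:t})$ is the sum of its coordinate versions. The entropy $\mathsf H(Y_{t+1:T}\mid\hat X_{1:t},Y_{1:t})$ is at most the sum of its coordinate versions. Thus $\sum_kI_t(Q^k)\le I_t(\mathbf Q)\le dR_t$.

By convexity of $I_t$, the average $\bar Q=d^{-1}\sum_kQ^k$ is feasible. By convexity of relative entropy, the right side of (5) is at least $d\,\mathrm{KL}(\bar Q\,\|\,P)\ge d\Delta(R)$.

*Upper bound.* Let $Q_*$ be a minimizer. Put $Q=(1-\theta)Q_*+\theta Q_0$, with $\theta>0$ small enough that $\mathrm{KL}(Q\,\|\,P)<\Delta(R)+\eta$. Then $Q$ is strictly positive and $I_t(Q)\le(1-\theta)R_t<R_t$.

Run $\mathrm{IP}(K,\infty)$ on the model $Q^{\otimes d}$, obtaining $(\hat X,\hat Z')$. Return $\hat X$ together with

$$
\hat Z=\hat Z'\prod_k\frac{P(\hat X^k,Y^k)}{Q(\hat X^k,Y^k)}.
$$

The two models have the same marginal likelihood $Z$, so this algorithm is properly weighted for $P^{\otimes d}$. We have

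$$
\frac1d\log\frac Z{\hat Z}=\frac1d\log\frac Z{\hat Z'}+\frac1d\sum_k\log\frac{Q(\hat X^k,Y^k)}{P(\hat X^k,Y^k)}.
$$

Apply Proposition 1 and Corollary 3 to $Q^{\otimes d}$. They show that $\hat Z'/Z\to1$ in probability and that the law of $(\hat X,Y)$ is within $o(1)$ of $Q^{\otimes d}$ in total variation. So the first term tends to 0 and the second to $\mathrm{KL}(Q\,\|\,P)$, both in probability.

Both terms are bounded uniformly in $d$, because all conditional probabilities of the two base models are bounded away from zero. Their expectations therefore converge as well. ∎

## S4. Number of implicit particles

**Proof of Proposition 5.** For a path $x$ of length $t$, let $F(x)=h_{t,T}(x)\,w_t(x)/v_t(x_{1:t-1})$, with $F=0$ unless $0<v_t<\infty$. At the true path, $F=e^{i_t+j_t}$.

Let $\xi$ be the result of a call. Given $Y_{1:t}$ and all draws up to and including $\xi$, the mean of $h_{t,T}(\xi)$ is at most 1. Given $Y_{1:t}$ and the earlier draws, the mean of $w_t/v_t$ at $\xi$ is at most 1.

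The sum of $F$ over the first $\min(n,C_t)$ calls thus has mean at most $n$. By Markov's inequality,

$$
\mathbb P\big(F(\hat X_{1:t})>ne^\gamma\big)\le e^{-\gamma}+\mathbb P(C_t>n).
$$

Comparing with the probability of the same event under $P$ proves the first claim.

For a blind algorithm, use instead

$$
F(x)=\frac{p(Y_{t:T}\mid x,Y_{1:t-1})}{p(Y_{t:T}\mid Y_{1:t-1})},
$$

which equals $e^{i_t+b_t}$ at the true path. Each of the first $n$ proposals in the sequence, whether or not the algorithm reaches it, is independent of $Y_{t:T}$ given $Y_{1:t-1}$. So $F$ has mean at most 1 at each of them, and the same argument applies. ∎

**Proof of Proposition 6.** Apply Lemma S1 with $G_0=z_0=1$ and two stages per generation, both with $z=Z_t$. The first has size $K_{t-1}$, appends the pilot average $V_t$, and has potential $V_t$. The second has size $N_t$, kernel $\nu_t$ and potential $w_t/V_t$, taken to be 0 if $V_t=0$.

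The pilot factors cancel in the product of potentials. Hence $\Gamma_S/Z$ is the law of $X\sim\pi$ together with conditionally independent pilots drawn along $X$, restricted to the event that all $V_t>0$. With $h_0^*=1$, the values of $H$ for the two stages are at most

$$
\Big(1+\frac{V_t}{v_t}\Big)h_{t-1}^*\qquad\text{and}\qquad\frac{v_t}{V_t}\,e^{j_t}h_t^*.
$$

By Lemma S1 and (2), the error is at most

$$
\sum_t\mathbb P\Big(V_t<\frac{v_t}4\Big)
+\mathbb E\min\Big\{1,\sum_t\Big[\Big(1+\frac{V_t}{v_t}\Big)\frac{h_{t-1}^*}{K_{t-1}}+\frac{4e^{j_t}h_t^*}{N_t}\Big]\Big\}.
$$

Since $\mathbb E[V_t\mid X,Y]=v_t$, Jensen's inequality lets us replace $1+V_t/v_t$ by 2. As $h_0^*/K_0\le h_1^*/K_1$, the expectation is then bounded by the first term of the proposition.

It remains to bound $\mathbb P(V_t<v_t/4)$. Condition on $(X_{1:t-1},Y_{1:t})$. Let $W=w_t/v_t$ for one pilot proposal, so that $\mathbb EW=1$, and put

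$$
\rho=\mathbb E\big[W\min(1,W/M_t)\big].
$$

The truncated variable $\min(W,M_t)$ has mean at least $1-\rho$ and second moment at most $M_t\rho$. If $\rho\le\frac14$, Chebyshev's inequality for the average of $M_t$ truncated copies gives $\mathbb P(V_t<v_t/4)\le4\rho$. If $\rho>\frac14$ this bound is trivial.

Finally, the conditional law of $X_t$ is $w_t\nu_t/v_t$. So $\rho$ is the conditional mean of $\min(1,e^{j_t}/M_t)$, and averaging gives the second term. ∎

**Proof of Corollary 7.** By the law of large numbers, $(i_t,b_t,j_t)/d\to(I_t,B_t,J_t)$ in probability. By Lemma S2(ii) and the inequality $h_t^*\ge e^{i_t}$, also $d^{-1}\log h_t^*\to I_t$ in probability. The bounds of Propositions 1 and 6 then tend to zero by bounded convergence. The lower bounds follow from Proposition 5 with $\gamma=d\eta/2$. ∎

## S5. The threshold rule

**Proof of Proposition 8.** Let $\tilde w_t=\min(w_t,\ell_t)$ and $\tilde v_t=\int\tilde w_t\,\mathrm d\nu_t$. The threshold rule is an exact rejection sampler for $\mathrm{IP}(K,\infty)$ with $w_t$ replaced by $\tilde w_t$.

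Apply Lemma S1 as in the case $N=\infty$ of Proposition 1, keeping the same numbers $z_t$. Capping the weights can only decrease the masses and the functions $\beta_{t,u}$, so still $H_t\le h_t^*$. The measure $\Gamma_S/Z$ agrees with $\pi$ on paths for which $w_t\le\ell_t$ for all $t$. Hence

$$
\mathrm{err}\le\varepsilon',\qquad\mathbb E\sqrt{\Lambda_T}\ge1-\varepsilon',
\qquad\text{where }\ \Lambda_t=\prod_{s\le t}\frac{\bar v_s}{p(Y_s\mid Y_{1:s-1})}.
$$

Here $\bar v_s$ is the average of $\tilde v_s$ over the particles stored at generation $s-1$, and $\Lambda_t=0$ after a failure.

As a function of $y_t$, the quantity $\bar v_t$ integrates to at most 1. So $\Lambda_t$ is a nonnegative supermartingale in the filtration generated by the data and the particles, and so is $\sqrt{\Lambda_t}$.

Let $\tau$ be the first time at which $\Lambda_t\notin[\frac14,\frac94]$, or $T$ if there is none. Optional stopping gives $\mathbb E\Lambda_\tau\le1$ and $\mathbb E\sqrt{\Lambda_\tau}\ge\mathbb E\sqrt{\Lambda_T}\ge1-\varepsilon'$. Thus $\mathbb E(\sqrt{\Lambda_\tau}-1)^2\le2\varepsilon'$, and the process leaves the interval with probability at most $8\varepsilon'$. If it stays inside, then $\bar v_t\ge p(Y_t\mid Y_{1:t-1})/9$ for all $t$.

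Given the past and $Y_t$, with $\bar v_t>0$, the count $N_t$ is a sum of $K_t$ independent geometric variables with success probability $\bar v_t/\ell_t$. By Chebyshev's inequality it exceeds $2K_t\ell_t/\bar v_t$ with probability at most $1/K_t$. Outside all these events,

$$
N_t\le\frac{18K_t\ell_t}{p(Y_t\mid Y_{1:t-1})}=18K_te^{b_t}\frac{\ell_t}{w_t(X_{1:t})}.\qquad∎
$$

## S6. Gaussian models

**Proof of Proposition 9.** Given $Y_{1:t}$, the vectors $X_{1:t}$ and $Y_{t+1:T}$ are jointly Gaussian. Their canonical correlations $\rho_k$ do not depend on the data, and are below 1 because the likelihood densities exist. We have $I_t=-\frac12\sum_k\log(1-\rho_k^2)$.

Expressing the densities in terms of the normalized sum and difference of each canonical pair gives

$$
i_t-I_t=\frac12\sum_k\rho_k\big(\xi_k^2-\xi_k'^2\big),
$$

where all $\xi_k,\xi_k'$ are independent standard normal variables. For $|\theta|\le1$, convexity of $u\mapsto-\log(1-u)$ gives

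$$
\mathbb Ee^{\theta(i_t-I_t)}=\prod_k(1-\theta^2\rho_k^2)^{-1/2}\le e^{\theta^2I}.
$$

Take $|\theta|=\min(1,\sqrt{\zeta/I})$ in Chernoff's bound. For either sign,

$$
\mathbb P\big(\pm(i_t-I_t)\ge2\sqrt{I\zeta}+\zeta\big)\le e^{-\zeta}.
$$

(a) A union bound gives $\Phi_K(-2\zeta)\le Te^{-\zeta}$. Since $\zeta\ge\log4$, we have $(1+2\zeta)e^{-\zeta}\le1$. Theorem 2(b) with $\gamma=2\zeta$ gives $\varepsilon(K)\le2Te^{-\zeta}\le\delta$.

(b) Using an index $t$ with $I_t=I$ gives $\Phi_K(\zeta)\ge1-e^{-\zeta}$. Theorem 2(b) with $\gamma=\zeta$ shows that the error is at least $1-(T+1)e^{-\zeta}\ge1-\delta$. ∎
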